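# Polylogarithmic Regret for Continuous Assortment Optimization on a Resource Network under Incomplete Information

Claude

*Autonomous unpublished manuscript*

*Abstract.* A seller offers assortments from several continuous product lines that draw on a common network of finite resources. Customers choose according to a continuous logit model with an unknown Lipschitz preference function, and the seller observes only their choices. We measure regret against the optimal dynamic policy of a seller who knows the preference function. For every network and every fixed ratio of inventory to time horizon, we construct a policy whose worst-case regret after $T$ periods is $O(\log^2 T)$. No non-degeneracy condition is needed. Earlier guarantees for learning a logit model under resource constraints are of order $\sqrt T$ or larger. When no product line is about to be opened or cut back in the fluid solution, the same policy has regret $O(\log T)$, which is the optimal rate. Finally, we show that the constants must depend on the inventory ratio: if this ratio may vary with $T$, then every policy has regret $\Omega(\sqrt T)$, already with two lines and one resource.

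## 1. Introduction

### 1.1. Background and motivation

Peeters, den Boer and Mandjes (2022) discovered that a continuum of products can make learning much cheaper. With finitely many products, learning the best assortment under the multinomial logit (MNL) model costs order $\sqrt T$ in the worst case. With a continuum it costs only order $\log T$, although the unknown parameter is now a function. They also found that one constraint, on the size of the assortment, raises the cost to order $T^{2/3}$.

Is the logarithmic rate therefore confined to the unconstrained problem, in which a single threshold has to be found? The question matters most for the central constraint of revenue management, which is limited inventory. An airline, for instance, may sell each itinerary in a continuum of fare classes, while different itineraries compete for the same seats and customers substitute between them.

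Three difficulties arise together in such a network. First, the seller learns nothing about products that she does not offer. Second, the fluid relaxation may be degenerate, so that the shadow prices of the resources are not unique and jump under arbitrarily small estimation errors. Third, the usual fluid and hindsight benchmarks can exceed the optimal revenue by a power of $T$, and then they cannot certify a logarithmic regret. We show that polylogarithmic regret is attainable nevertheless.

### 1.2. Contributions

∘ We give a policy with worst-case regret $O(\log^2T)$ for any number of product lines and resources (Theorem 1). The preference function is only assumed to be Lipschitz and bounded away from zero and infinity, as in Peeters et al. (2022). The bound is uniform over this class, including its degenerate and nearly degenerate members. To our knowledge, it is new even for a known preference function.

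∘ The same policy has regret $O(\log T)$ under a condition that is weaker than the usual non-degeneracy (Theorem 2). This matches the lower bound for the problem without resources.

∘ We identify a benchmark that is within $O(\log^2T)$ of the optimal revenue (Proposition 1 and Theorem 1). It reduces the regret analysis to one linear program and a sum of squared errors.

∘ We prove an $\Omega(\sqrt T)$ lower bound when the inventory ratio approaches a critical value as $T$ grows (Theorem 3). Hence Theorem 1 cannot be made uniform in the inventory.

### 1.3. Organization of the paper

Section 2 reviews the literature and Section 3 defines the model. Section 4 presents the benchmark, the policy and the regret bounds, together with the ideas behind them. Section 5 lists what remains open. All proofs are in the Appendix.

## 2. Literature

For finitely many products and no constraints, the minimax regret of MNL assortment optimization is of order $\sqrt T$ (Chen, Wang and Zhou 2018; see also Peeters and den Boer 2022). Resource constraints were added by Cheung and Simchi-Levi (2017). Aznag, Goyal and Perivier (2021) and Miao, Wang and Zhang (2026) obtain regret of order $\sqrt{NT}$ for $N$ products, up to logarithmic factors and lower-order terms. These papers use the fluid benchmark and also allow constraints on the displayed set, which we do not. Applied to a discretized continuum, their bounds are polynomial in $T$.

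Choice-based revenue management with a *known* model goes back to Talluri and van Ryzin (2004) and Liu and van Ryzin (2008). Jasin and Kumar (2012) and Chen, Liu, Wang and Zhou (2024) obtain constant and logarithmic losses under non-degeneracy. Li, Wang and Zhang (2026) remove that assumption for a known MNL model with finitely many products. Their constant depends on the model but not on the inventory. They use a Gaussian-smoothed benchmark, and ours is of the same kind: an expected minimum of dual bounds under the noise of a fixed assortment.

Continuous rewards have been studied mainly under *independent* demand, where each request is seen before it is accepted or rejected. With a known distribution and finitely many consumption vectors, Jiang, Ma and Zhang (2025) prove an $O(\log^2T)$ bound against hindsight without non-degeneracy. Zhang (2026a) shows that this is tight for that benchmark. For unknown distributions, logarithmic or nearly logarithmic bounds hold under non-degeneracy conditions (Li and Ye 2022, Lyu 2026). Theorem 1 attains the rate of Jiang et al. with substitution, an unknown model, and no observation of demand for products that are not offered.

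We use several existing ideas. The linearization of the revenue is that of Rusmevichientong, Shen and Shmoys (2010). Estimating preferences by purchases per no-purchase follows Agrawal et al. (2019). Rounding a fluid solution to nearby boundaries appears in Bumpensanti and Wang (2020), Besbes, Kanoria and Kumar (2024) and Jiang et al. (2025). Repairing a hindsight solution step by step follows Vera and Banerjee (2021).

## 3. Model

There are $J$ product lines and $m$ resources. A product is a pair $(j,x)\in[J]\times[0,1]$, where $[J]:=\{1,\dots,J\}$. Selling it earns $w_j(x)\in[0,1]$ and uses the resource vector $a_j\in[0,1]^m$. Each $w_j$ is continuously differentiable with a strictly positive derivative on $[0,1]$. The initial inventory is $bT$, with $b\in(0,1]^m$, and there is no replenishment.

In each period $t=1,\dots,T$ the seller offers a measurable set $S_t$ of products that she can still supply. Write $v(S):=\sum_j\int_{\{x:(j,x)\in S\}}v_j(x)\,dx$. A customer who is offered $S$ makes a choice $X^S$ with
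$$\mathbb P(X^S\in S')=\frac{v(S')}{1+v(S)}\quad(S'\subseteq S),\qquad \mathbb P(X^S=\emptyset)=\frac1{1+v(S)},$$
where $\emptyset$ denotes a no-purchase. The preference function $v=(v_1,\dots,v_J)$ is unknown. It belongs to the class $\mathcal V$ of functions that satisfy the following assumption.

**Assumption 1.** Each $v_j$ is $L$-Lipschitz and satisfies $0<\underline v\le v_j\le\overline v$.

We call $(w,a,b,\underline v,\overline v,L)$ the *primitives*. They are known to the seller, as is $T$.

A policy $\pi$ selects $S_t$, possibly at random, from the earlier assortments and choices. Let $\mathrm{Rev}_\pi(T,v)$ be its expected revenue. Then $\mathrm{OPT}(T,v):=\sup_\pi\mathrm{Rev}_\pi(T,v)$ is the revenue of a seller who knows $v$. The regret and the worst-case regret are
$$\Delta_\pi(T,v):=\mathrm{OPT}(T,v)-\mathrm{Rev}_\pi(T,v),\qquad \Delta_\pi(T):=\sup_{v\in\mathcal V}\Delta_\pi(T,v).$$
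For $J=1$ and $a_1=0$ this is the uncapacitated problem of Peeters et al. (2022).

Throughout, $|\cdot|$ is the $\ell_1$-norm. Inequalities, minima, and the positive and negative parts $z^\pm$ of vectors are taken componentwise.

## 4. Continuous assortment optimization with resource constraints

### 4.1. Full information benchmark

For $y\in[0,1]^J$ let $S(y):=\bigcup_j\{j\}\times(1-y_j,1]$. Define
$$Q_j(y_j):=\int_{1-y_j}^1v_j(x)\,dx,\qquad W_j(y_j):=\int_{1-y_j}^1w_j(x)v_j(x)\,dx,$$
and put $Q(y):=(Q_j(y_j))_j$ and $d:=Q(1,\dots,1)$. Let $A$ be the matrix with columns $a_j-b$. The expected consumption under $S(y)$ is at most $b$ exactly when $AQ(y)\le b$. We define the fluid revenue as
$$\varrho:=\max\Big\{\frac{\sum_jW_j(y_j)}{1+|Q(y)|}:\ AQ(y)\le b\Big\}.\tag{1}$$
For $z\ge-b$, let $y(z)$ solve
$$\max\Big\{\sum_j\big(W_j(y_j)-\varrho\,Q_j(y_j)\big):\ AQ(y)\le b+z\Big\}.\tag{2}$$
In the variable $q=Q(y)$, this program maximizes a strongly concave function over the polytope $\{Aq\le b+z,\ 0\le q\le d\}$. The gradient is $\gamma(y):=(w_j(1-y_j)-\varrho)_j$. The solution is unique, and $y(0)$ also solves (1). We write
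$$q(z):=Q(y(z)),\quad y^*:=y(0),\quad q^*:=q(0),\quad S^*:=S(y^*),\quad\gamma:=\gamma(y^*).$$

To refine the fluid value, we generate the choices by rejection sampling. Let $\xi_1,\xi_2,\dots$ be independent *proposals*, each distributed as a choice from the full assortment. Customer $t$ reads fresh proposals until one lies in $S_t\cup\{\emptyset\}$, and chooses that one. This reproduces the model for every policy. The seller does not see the rejected proposals.

Let $D(i)=(D_0(i),\dots,D_J(i))$ count, among the first $i$ proposals, those equal to $\emptyset$ and those in each line. Then $\mathbb E D(i)=ip$ with $p:=(1,d)/(1+|d|)$. For $D\in\mathbb R_+^{J+1}$ define
$$\Psi(D):=\max\{\gamma\cdot X:\ AX\le bD_0,\ 0\le X_j\le D_j\text{ for }j\in[J]\},\qquad\psi(D):=\Psi(D)-|D|\,\Psi(p).$$
Let $U_1,U_2,\dots$ be independent copies of the count vector of the proposals read by one customer who is offered $S^*$. Our benchmark is
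$$H_T:=T\varrho+\mathbb E\,\psi(U_1+\dots+U_T).$$

For a given policy, let $\sigma$ be the number of proposals read by all $T$ customers, and let $N_j$ be the number of sales in line $j$. Since $T=D_0(\sigma)+|N|$, the inventory constraint reads $AN\le bD_0(\sigma)$. Hence
$$\Gamma:=\Psi(D(\sigma))-\gamma\cdot N\ge0 .$$

**Proposition 1.** *There is a constant $C$, depending only on the primitives, such that the following holds for all $v\in\mathcal V$ and $T\ge2$.*

*(i) $\mathrm{OPT}(T,v)\le H_T+C\log T$.*

*(ii) If $\pi$ offers assortments of the form $S(y_t)$, then*
$$\mathrm{Rev}_\pi(T,v)\ge H_T-\mathbb E\,\Gamma-C\,\mathbb E\sum_{t=1}^T|y_t-y^*|^2-C\log T .$$

Substitution enters the proof only through $\sigma$: changing the assortment changes how fast the customers are used up. A deviation from $S^*$ of mass $\mu$, with $n$ customers left, changes the expected final value of $\psi$ by at most order $\mu/\sqrt n$. It also costs at least order $\mu^2$, because revenues vary continuously. The net gain is therefore $O(1/n)$, which sums to $O(\log T)$.

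**Remark 1.** The correction to $T\varrho$ is needed. Take $J=m=1$, $a_1=1$, $b=\frac12$, $v_1\equiv1$ and $w_1(x)=(3+x)/4$. Then $y^*=1$ and $\psi(D)=-\frac5{32}|D_0-D_1|$, so $T\varrho-H_T$ is of order $\sqrt T$.

### 4.2. A policy for incomplete information

The policy works in phases whose lengths first grow and then shrink geometrically. Let $\overline{\mathcal V}$ be the class of measurable preference functions with values in $[\underline v,\overline v]$. For $\hat v\in\overline{\mathcal V}$, a hat marks the quantities in (1) and (2) computed from $\hat v$ in place of $v$.

---

**Learn, Re-solve and Round: LRR($\alpha$)**, with $\alpha\in\mathbb N$

**1. Initialization.** Put $n_0:=\lceil\alpha^8\log T\rceil$. If $T<5n_0$, go to 5. Put $y^0:=(1,\dots,1)$ and offer $S(y^0)$ for $n_0$ periods; this is phase $0$. Split each line into $\alpha^2$ equal cells. On each cell, let $\tilde v$ be $\alpha^2$ times the number of purchases in the cell divided by the number of no-purchases, truncated to $[\underline v,\overline v]$. Put $k:=1$.

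**2. Estimation.** Let $r_k$ be the number of remaining periods. If $r_k<4n_0$, go to 5. For $s\le y_j^{k-1}$, let $\tilde Q_j(s)$ be the number of purchases in $\{j\}\times(1-s,1]$ in phase $k-1$, divided by the number of no-purchases in that phase. Among all $\hat v\in\overline{\mathcal V}$ that equal $\tilde v$ outside $S(y^{k-1})$, choose one that minimizes
$$\max_j\ \sup_{s\le y_j^{k-1}}|\hat Q_j(s)-\tilde Q_j(s)| .$$

**3. Re-solving.** Let $Z_k$ be the remaining inventory minus $r_kb$. Put
$$\hat z_k:=(1+|\hat q(0)|)\,Z_k/r_k,\qquad\hat y^k:=\hat y(\hat z_k).$$

**4. Assortment selection.** Put $n_k:=\min\{T-r_k,\lfloor r_k/4\rfloor\}$ and $\varepsilon_k:=\sqrt{(\log T)/n_k}$. Let $y_j^k:=0$ if $\hat y_j^k\le\alpha\varepsilon_k$, let $y^k_j:=1$ if $\hat y_j^k\ge1-\alpha\varepsilon_k$, and let $y_j^k:=\hat y_j^k$ otherwise. Offer $S(y^k)$ for $n_k$ periods; this is phase $k$. Increase $k$ by one and go to 2.

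**5. Termination.** Offer nothing in the remaining periods. As a safeguard, jump to this step as soon as some resource has less than one unit left or some quantity above is undefined.

---

The fit in Step 2 is a finite linear program, because $\tilde Q_j$ is a step function and $\hat Q_j$ is monotone. Steps 2 and 3 are executed $O(\log T)$ times.

### 4.3. Regret upper bounds

**Theorem 1.** *There is an $\alpha_0$, depending only on the primitives, with the following property. Let $\pi$ be $\mathrm{LRR}(\alpha)$ with $\alpha\ge\alpha_0$. Then there is a $\overline C$ such that, for all $T\ge2$,*
$$\Delta_\pi(T)\le\overline C\log^2T\qquad\text{and}\qquad\sup_{v\in\mathcal V}|\mathrm{OPT}(T,v)-H_T|\le\overline C\log^2T .$$

The policy estimates thresholds and never relies on shadow prices. Thresholds are Lipschitz in the model even when shadow prices jump. For products that were not offered in the previous phase, the policy uses only the crude histogram $\tilde v$. A threshold error in one phase then carries over to the next with a factor $O(\alpha^{-2})$, so no further exploration is needed.

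The rounding step controls $\Gamma$. Opening a line that should stay closed, or cutting back a line that should stay fully open, has a first-order cost. The policy does either only when the planned amount exceeds the statistical uncertainty by a wide margin. Its sales can then be completed to an almost optimal solution of the linear program $\Psi$.

Rounding is also the only source of the second logarithm. For $0<\eta\le\min_ib_i$, call $v$ *$\eta$-regular* if
$$y_j(z)\notin(0,\eta)\cup(1-\eta,1)\qquad\text{for all }j\in[J]\text{ and all }|z|\le\eta .$$
This holds for some $\eta$ if the set of active constraints in (2) is constant near $z=0$, which is the usual non-degeneracy condition. Unlike that condition, it does not restrict which resource constraints are active.

**Theorem 2.** *Let $\pi$ be as in Theorem 1. For each $\eta$ there is a $\overline C_\eta$ such that, for all $\eta$-regular $v\in\mathcal V$ and all $T\ge2$,*
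$$\Delta_\pi(T,v)\le\overline C_\eta\log T .$$

The policy does not need to know $\eta$, or whether $v$ is regular.

### 4.4. Regret lower bounds

Suppose that $J=1$, $a_1=0$ and $\overline v>\max\{\underline v,\ w_1(0)/\int_0^1(w_1(x)-w_1(0))\,dx\}$. Peeters et al. (2022, Theorem 2) prove that every policy then has worst-case regret $\Omega(\log T)$. Their hard instances are constant functions whose optimal thresholds lie in a compact subset of $(0,1)$. These are $\eta$-regular for small $\eta$. So the rate in Theorem 2 cannot be improved in general, and the rate in Theorem 1 is optimal up to at most one factor $\log T$.

The bounds of Jiang et al. (2025) and Li et al. (2026), for known models, hold uniformly in the inventory. In our problem such uniformity is impossible.

**Theorem 3.** *Let $J=2$, $m=1$, $a_1=1$, $a_2=\frac12$, $w_1(x)=(3+x)/4$, $w_2(x)=x$, $\underline v=\frac12$ and $\overline v=2$. There is a $\underline C>0$ such that, for all sufficiently large $T$ and $b=\frac12-T^{-1/4}$, every policy $\pi$ satisfies*
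$$\Delta_\pi(T)\ge\underline C\sqrt T .$$

In this instance a sale from line 2 uses almost exactly the inventory budgeted for one customer. A change of order $T^{-1/2}$ in the demand for line 1 makes the shadow price jump, and this moves the optimal threshold of line 2 by order $T^{-1/4}$. The seller cannot detect the change for a constant fraction of the horizon, during which she loses order $T^{-1/2}$ per period.

## 5. Discussion

A constraint on the size of the assortment makes the continuous logit model polynomially expensive to learn. We have shown that a fixed network of inventory constraints costs at most one further logarithm, and none for regular preference functions.

We have not determined whether the worst-case rate over all of $\mathcal V$ is $\log T$, $\log^2T$, or in between. The lower bound of Zhang (2026a) concerns the hindsight benchmark and does not settle this. Our constants involve a Hoffman constant of the network and have not been optimized. Finally, consumption is constant within each line in our model. When it varies continuously, degeneracy is more delicate even under independent demand (Zhang 2026b).

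## References

Agrawal, S., V. Avadhanula, V. Goyal, A. Zeevi (2019). MNL-bandit: A dynamic learning approach to assortment selection. *Oper. Res.* 67(5).

Aznag, A., V. Goyal, N. Perivier (2021). MNL-bandit with knapsacks: A near-optimal algorithm. arXiv:2106.01135.

Besbes, O., Y. Kanoria, A. Kumar (2024). Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. *Oper. Res.*

Bumpensanti, P., H. Wang (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Sci.* 66(7).

Chen, X., M. Liu, Y. Wang, Y. Zhou (2024). A re-solving heuristic for dynamic assortment optimization with knapsack constraints. arXiv:2407.05564.

Chen, X., Y. Wang, Y. Zhou (2018). An optimal policy for dynamic assortment planning under uncapacitated multinomial logit models. arXiv:1805.04785.

Cheung, W. C., D. Simchi-Levi (2017). Assortment optimization under unknown multinomial logit choice models. arXiv:1704.00108.

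Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.

Jasin, S., S. Kumar (2012). A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Math. Oper. Res.* 37(2).

Jiang, J., W. Ma, J. Zhang (2025). Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions. *Oper. Res.*; arXiv:2210.07996.

Li, G., Z. Wang, J. Zhang (2026). Constant regret in network revenue management with multinomial logit choice. arXiv:2612.29836.

Li, X., Y. Ye (2022). Online linear programming: Dual convergence, new algorithms, and regret bounds. *Oper. Res.* 70(5).

Liu, Q., G. van Ryzin (2008). On the choice-based linear programming model for network revenue management. *Manufacturing Service Oper. Management* 10(2).

Lyu, J. (2026). Resource-adaptive stochastic gradient descent for online linear programming without re-solving. arXiv:2609.28263.

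Mangasarian, O. L., T.-H. Shiau (1987). Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM J. Control Optim.* 25(3).

Miao, S., Y. Wang, J. Zhang (2026). A primal-dual approach toward resource-constrained revenue management with demand learning and large action space. *Oper. Res.* 74(2).

Peeters, Y., A. V. den Boer (2022). Stochastic approximation for uncapacitated assortment optimization under the multinomial logit model. *Naval Res. Logist.* 69(7).

Peeters, Y., A. V. den Boer, M. Mandjes (2022). Continuous assortment optimization with logit choice probabilities and incomplete information. *Oper. Res.* 70(3).

Rusmevichientong, P., Z.-J. M. Shen, D. B. Shmoys (2010). Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Oper. Res.* 58(6).

Talluri, K., G. van Ryzin (2004). Revenue management under a general discrete choice model of consumer behavior. *Management Sci.* 50(1).

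Vera, A., S. Banerjee (2021). The Bayesian prophet: A low-regret framework for online decision making. *Management Sci.* 67(3).

Zhang, J. (2026a). Tight lower bounds for the multi-secretary problem via Bellman certificates. arXiv:2607.02150.

Zhang, J. (2026b). Online resource allocation with continuous random consumption: Regret under degeneracy. arXiv:2607.02196.

## Appendix A: Mathematical proofs of Section 4

In Sections A.1 and A.2, the positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on the primitives. In particular they do not depend on $v$, $T$ or $\alpha$. Further dependence is shown by subscripts.

### A.1. Proof of the result in Section 4.1

**Proof of Proposition 1.** Fix a policy. The stopping time $\sigma$ is at most the index of the $T$-th proposal equal to $\emptyset$, so $\mathbb E\sigma^6\le CT^6$. Let $t(i)$ be the customer who reads $\xi_i$, and let $M_i:=S_{t(i)}\triangle S^*$. Both are determined before $\xi_i$ is drawn.

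▷ *Step 1: a revenue identity.* Put $\omega(j,x):=|w_j(x)-w_j(1-y_j^*)|$. Then $w_j(x)-\varrho$ equals $\gamma_j+\omega(j,x)$ on $S^*$ and $\gamma_j-\omega(j,x)$ outside $S^*$. The realized revenue minus $T\varrho$ therefore equals
$$\gamma\cdot N+\sum_{i\le\sigma}\big(\omega(\xi_i)\mathbf 1\{\xi_i\in S^*\}-\varrho\mathbf 1\{\xi_i=\emptyset\}\big)-\sum_{i\le\sigma}\omega(\xi_i)\mathbf 1\{\xi_i\in M_i\}.$$
Since $\sum_jW_j(y_j^*)=\varrho(1+|q^*|)$, each term of the first sum has mean $-\gamma\cdot q^*/(1+|d|)$. This equals $-\Psi(p)$, because first-order optimality says that $q^*$ maximizes $\gamma\cdot q$ over $\{Aq\le b,\ 0\le q\le d\}$. Wald's identity gives
$$\mathrm{Rev}_\pi(T,v)=T\varrho+\mathbb E\,\psi(D(\sigma))-\mathbb E\,\Gamma-\frac1{1+|d|}\,\mathbb E\sum_{i\le\sigma}\int_{M_i}\omega v .\tag{3}$$

▷ *Step 2: the value of one more customer.* Let $\varphi_n(D):=\mathbb E\,\psi(D+U_1+\dots+U_n)$. We claim that, for $1\le n\le T$ and $|D|+n-1\ge T$,
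$$|\varphi_n(D)-\varphi_{n-1}(D)|\le C\Big(\frac1{\sqrt n}+\frac{\big|D-|D|p\big|}T\Big).\tag{4}$$

By linear programming duality, $\psi(D)=\min_{\beta\in\mathcal B}\beta\cdot D$ for a finite set $\mathcal B$. Its elements satisfy $|\beta|\le C$, because the dual vertices solve nonsingular systems that depend only on $A$, with bounded right-hand sides. Also $\min_{\mathcal B}\beta\cdot p=\psi(p)=0$. Moreover $\mathbb EU_1=\mathbb E|U_1|\,p$ and $\mathbb E|U_1|^2\le C$.

Let $Y_n:=D+U_1+\dots+U_n$, and let $\beta_n$ attain the minimum at $Y_n$, with a fixed rule for ties. Then
$$\beta_n\cdot U_n\le\psi(Y_n)-\psi(Y_{n-1})\le\beta_{n-1}\cdot U_n .$$
The vector $\beta_n$ is a symmetric function of $U_1,\dots,U_n$. Hence
$$\mathbb E[\beta_n\cdot U_n]=\mathbb E\Big[\beta_n\cdot\frac1n\sum_{l\le n}U_l\Big]\ge\mathbb E|U_1|\;\mathbb E[\beta_n\cdot p]-\frac C{\sqrt n}\ge-\frac C{\sqrt n}.$$
For the other direction, independence gives $\mathbb E[\beta_{n-1}\cdot U_n]=\mathbb E|U_1|\,\mathbb E[\beta_{n-1}\cdot p]$. Choose $\beta^\circ\in\mathcal B$ with $\beta^\circ\cdot p=0$. Since $(\beta_{n-1}-\beta^\circ)\cdot Y_{n-1}\le0$ and $|Y_{n-1}|\ge T$,
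$$\beta_{n-1}\cdot p\le(\beta_{n-1}-\beta^\circ)\cdot\Big(p-\frac{Y_{n-1}}{|Y_{n-1}|}\Big)\le\frac CT\big|Y_{n-1}-|Y_{n-1}|p\big| .$$
The vectors $U_l-|U_l|p$ have mean zero, so the last norm has expectation at most $\big|D-|D|p\big|+C\sqrt n$. This proves (4).

▷ *Step 3: telescoping.* Let $\iota(\xi)$ be the unit vector that counts the proposal $\xi$. Conditioning on the first proposal gives, for $n\ge1$,
$$\varphi_n(D)=\mathbb E\,\varphi_{n-\mathbf 1\{\xi\in S^*\cup\{\emptyset\}\}}(D+\iota(\xi)).$$
Consider the process $\varphi_{n(i)}(D(i))$, where $n(i)$ is the number of customers who have not yet chosen after $i$ proposals. It starts at $\varphi_T(0)$, ends at $\psi(D(\sigma))$, and has bounded increments. Its $i$-th step differs from the mean-zero step in the last display only if $\xi_i\in M_i$. Since $i\ge t(i)$, (4) bounds the difference by
$$h_i:=C\Big(\frac1{\sqrt{T-t(i)+1}}+\frac{|D(i-1)-(i-1)p|}T\Big).$$
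Optional stopping now yields
$$\big|\mathbb E\,\psi(D(\sigma))-\varphi_T(0)\big|\le\mathbb E\sum_{i\le\sigma}h_i\,v(M_i).\tag{5}$$

Each customer reads at most $1+|d|$ proposals in expectation. Furthermore $\mathbb E|D(i)-ip|^4\le Ci^2$ and $\mathbb P(\sigma\ge i)\le C(T/i)^6$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{i\le\sigma}h_i^2\le C\log T+\frac C{T^2}\sum_{i\ge1}i\min\{1,(T/i)^3\}\le C\log T .\tag{6}$$

▷ *Step 4: conclusion.* We have $v(\{\omega\le s\})\le Cs$ for all $s>0$, and therefore $\int_M\omega v\ge c\,v(M)^2$ for every set $M$. Part (i) follows from (3), (5), (6), $\Gamma\ge0$ and $h\mu-c\mu^2\le h^2/(4c)$.

For $M=S(y)\triangle S^*$, both $v(M)^2$ and $\int_M\omega v$ are at most $C|y-y^*|^2$. Part (ii) follows from (3), (5), (6) and $h\mu\le h^2+\mu^2$. □

### A.2. Proofs of the results in Section 4.3

We take $\alpha$ sufficiently large in terms of the primitives. We may then take $T$ sufficiently large in terms of $\alpha$, since bounded $T$ only affects the constants. In particular $n_0\le\sqrt T$.

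*Phases.* Let the phases be $k=0,\dots,K-1$, and put $r_0:=T$. Their lengths are deterministic. They double as long as $n_k=T-r_k$, which implies $r_k\ge4T/5$. After that, $r_{k+1}\le\frac45r_k$. It follows that
$$K\le C\log T,\qquad n_k\le2n_{k-1},\qquad\varepsilon_k\le\alpha^{-4},\qquad\sum_{1\le l<k}\frac{n_l}{r_l}\,\varepsilon_l\le C\varepsilon_k .\tag{7}$$
For a nonnegative sequence $(x_k)$ write $\|x\|^2:=\sum_kn_kx_k^2$. Apply Hardy's inequality $\int_0^T(\int_r^Tx(s)s^{-1}ds)^2\,dr\le4\int_0^Tx(s)^2ds$ to the function that equals $x_k$ on $(r_{k+1},r_k]$. This gives
$$\Big\|\Big(\sum_{1\le l<k}\frac{n_l}{r_l}\,x_l\Big)_k\Big\|\le2\|x\| .\tag{8}$$

*Concentration.* The *discrepancy* of a window $I$ of consecutive proposals is
$$\max_j\sup_{s\in[0,1]}\Big|\#\{i\in I:\xi_i\in\{j\}\times(1-s,1]\}-Q_j(s)\,\#\{i\in I:\xi_i=\emptyset\}\Big| .$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, a window of length $l$ has discrepancy above $Cx\sqrt l$ with probability at most $2e^{-2x^2}$. Let $\mathcal G$ be the event that, among the first $T^2$ proposals, every window of every length $l$ has discrepancy at most $C\sqrt{l\log T}$. For a suitable $C$, a union bound gives $\mathbb P(\mathcal G^c)\le T^{-2}$.

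On $\mathcal G$, each of these windows with length $l\ge n_0$ contains at least $cl$ proposals $\emptyset$. So any $n\ge n_0$ consecutive customers read at most $Cn$ proposals, and $\sigma\le CT\le T^2$. Define
$$\zeta_k:=\frac1{\sqrt{n_k}}+\frac{\text{discrepancy of phase }k}{n_k}+\frac{\text{discrepancy of the last }r_k\text{ periods}}{r_k}.$$
Both windows start at a stopping time. The discrepancy of a window with such a start is a submartingale in its length. Doob's maximal inequality therefore gives the second of the bounds
$$\zeta_k\le C\varepsilon_k\ \text{ on }\mathcal G,\qquad\mathbb E\big[\|\zeta\|^2\mathbf 1_{\mathcal G}\big]\le CK\le C\log T .\tag{9}$$

Let $e_k$ be the number of no-purchases in phase $k$. Let $N^k,D^k\in\mathbb R^J$ count the sales and the proposals per line in that phase. On $\mathcal G$, if $S(y^k)$ is offered throughout the phase, then
$$N^k/e_k=Q(y^k)+O(\zeta_k),\qquad D^k/e_k=d+O(\zeta_k),\qquad n_k/e_k=1+|Q(y^k)|+O(\zeta_k).\tag{10}$$

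*Errors.* Put $\kappa:=1+|q^*|$ and $\delta_0:=u_0:=0$. For $k\ge1$ put
$$z_k:=\kappa Z_k/r_k,\qquad\delta_k:=|y(z_k)-y^*|+|z_k^-|,\qquad u_k:=|y^k-y(z_k)| .$$
The following two lemmas are proved after the theorems.

**Lemma 1.** *On $\mathcal G$ the safeguard is never used, and for $1\le k<K$ we have $z_k\ge-b/4$ and*

*(a) $\delta_k\le\alpha^2\varepsilon_k$, $\ u_k\le\alpha^2\varepsilon_k$ and $|\hat y^k-y(z_k)|\le C\varepsilon_k$;*

*(b) $|\hat y^k-y(z_k)|\le C\big(\zeta_{k-1}+\alpha^{-2}(\delta_k+\delta_{k-1}+u_{k-1})\big)$;*

*(c) $\delta_k\le CT^{-1/2}+C\sum_{1\le l<k}\frac{n_l}{r_l}(\zeta_l+u_l+\alpha^{-2}\delta_l)$.*

**Lemma 2.** *On $\mathcal G$ we have $\Gamma\le C(\|\delta\|^2+\|u\|^2+\|\zeta\|^2)+C_\alpha\log T$.*

**Proof of Theorem 1.** Apply (8) to Lemma 1(c), and absorb the term $C\alpha^{-2}\|\delta\|$ in the left-hand side. On $\mathcal G$ this gives
$$\|\delta\|\le C(1+\|\zeta\|+\|u\|).\tag{11}$$
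On $\mathcal G$ we also have $\sum_t|y_t-y^*|^2\le2\|\delta\|^2+2\|u\|^2+Cn_0$. Outside $\mathcal G$, both this sum and $\Gamma$ are at most $C\sigma$, and $\mathbb E[\sigma\mathbf 1_{\mathcal G^c}]\le C$ by the Cauchy–Schwarz inequality. Proposition 1(ii), Lemma 2, (9) and (11) now give
$$H_T-\mathrm{Rev}_\pi(T,v)\le C_\alpha\log T+C\,\mathbb E\big[\|u\|^2\mathbf 1_{\mathcal G}\big].\tag{12}$$
By Lemma 1(a), $\|u\|^2\le\alpha^4K\log T\le C_\alpha\log^2T$ on $\mathcal G$. Both claims follow from (12) and $\mathrm{Rev}_\pi\le\mathrm{OPT}\le H_T+C\log T$. □

**Proof of Theorem 2.** We work on $\mathcal G$. Let $z':=\min\{z_k,(Aq(z_k)-b)^+\}$. Then $z'\le z_k$ and $q(z_k)$ is feasible for $z'$, so $y(z')=y(z_k)$. Since $Aq^*\le b$, we have $|z'|\le C\delta_k\le C\alpha^2\varepsilon_k$.

Suppose that $C\alpha^2\varepsilon_k\le\eta$. By regularity, each $y_j(z_k)$ lies in $\{0,1\}$ or in $[\eta,1-\eta]$. By Lemma 1(a), rounding recovers $y_j(z_k)$ exactly in the first case, and leaves $\hat y_j^k$ unchanged in the second. Hence $u_k\le|\hat y^k-y(z_k)|$.

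The remaining phases have $n_0\le n_k\le C_{\alpha,\eta}\log T$. There are at most $C_{\alpha,\eta}$ of them, and each has $n_ku_k^2\le\alpha^4\log T$. Lemma 1(b) and $n_k\le 2n_{k-1}$ therefore give
$$\|u\|\le C\|\zeta\|+C\alpha^{-2}(\|\delta\|+\|u\|)+C_{\alpha,\eta}\sqrt{\log T}.$$
Together with (11), this yields $\|u\|^2\le C\|\zeta\|^2+C_{\alpha,\eta}\log T$. Now apply (9), (12) and Proposition 1(i). □

The proofs of Lemmas 1 and 2 use two perturbation results. Let $G$ be the matrix obtained by stacking $A$, the identity and minus the identity, and let $P(h):=\{x:Gx\le h\}$. Every polytope below has this form. The second statement of the next lemma is classical (Mangasarian and Shiau 1987).

**Lemma 3.** *If $x\in P(h)$ and $x'\in P(h')$, then there is an $f$ with $|f|\le C|h-h'|$, $x+f\in P(h')$ and $x'-f\in P(h)$. If $x$ maximizes a linear function over $P(h)$ and $P(h')$ is nonempty, then some maximizer of this function over $P(h')$ is within $C|h-h'|$ of $x$.*

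**Proof.** By Hoffman (1952), a solvable system $Bf\le g$ has a solution with $|f|\le C_B|g^-|$, where $C_B$ depends only on the matrix $B$. Apply this to
$$Gf\le h'-Gx,\qquad-Gf\le h-Gx' .$$
The system is solved by $x'-x$, and its right-hand sides are at least $h'-h$ and $h-h'$. This proves the first statement.

For the second, let $x'$ be a maximizer over $P(h')$. The point $x'-f$ is no better than $x$, so $x+f$ is at least as good as $x'$. □

**Lemma 4.** *There is a constant $C_0$, depending only on the primitives, with the following properties.*

*(i) $|y(z)-y(z')|\le C_0|z-z'|$ for all $z,z'\ge-b$.*

*(ii) Let $z\ge-b/2$, $0<\varepsilon\le1/C_0$ and $\hat v\in\overline{\mathcal V}$. Put $\bar y_j:=\min\{1,\ \max\{y_j^*,y_j(z)\}+C_0\varepsilon\}$, and suppose that $|\hat Q_j-Q_j|\le\varepsilon$ on $[0,\bar y_j]$ for all $j$. Then $\hat z:=(1+|\hat q(0)|)z/\kappa$ satisfies $\hat z\ge-b$ and $|\hat y(\hat z)-y(z)|\le C_0\varepsilon$.*

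**Proof.** We start with (ii). Add the constraint $y\le\bar y$ to (1) and (2), for both $v$ and $\hat v$. This does not change $\varrho$, $y^*$ or $y(z)$. The constants $C$ below do not depend on $\bar y$, and hence not on $C_0$.

Let $\varrho'$ be the value of the restricted problem (1) for $\hat v$. In the variable $q$, the feasible sets of the two restricted problems (1) have right-hand sides that differ by $O(\varepsilon)$. By Lemma 3, a feasible $y$ for either problem is within $O(\varepsilon)$ of a feasible point for the other. Integration by parts gives $|\hat W_j-W_j|\le C\varepsilon$ on $[0,\bar y_j]$. Hence $|\varrho'-\varrho|\le C\varepsilon$.

Next, let $y$ solve the restricted problem (2) for $(v,\varrho)$, and let $y'$ solve it for $(\hat v,\varrho')$, with resource right-hand sides that differ by $O(\varepsilon)$. Apply Lemma 3 to $x=Q(y)$ and $x'=\hat Q(y')$. First-order optimality gives
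$$\gamma(y)\cdot(x'-f-x)\le0,\qquad\big(\gamma(y')+O(\varepsilon)\big)\cdot(x+f-x')\le0 .$$
Adding these, we obtain
$$\big(\gamma(y)-\gamma(y')+O(\varepsilon)\big)\cdot\big(Q(y')-Q(y)+O(\varepsilon)\big)\le0 .$$
Since $w_j'$ and $v_j$ are bounded above and away from zero, this implies $c|y-y'|^2\le C\varepsilon|y-y'|+C\varepsilon^2$. So
$$|y-y'|\le C\varepsilon .\tag{13}$$

First use (13) with both right-hand sides equal to $b$. If $C_0$ is large, the added constraints with $\bar y_j<1$ are inactive at $y'$. By concavity, $y'$ then maximizes $\sum_j(\hat W_j-\varrho'\hat Q_j)$ without them, and the maximum is $\varrho'$. It follows that $\hat\varrho=\varrho'$ and $\hat y(0)=y'$. Consequently $\hat z=(1+O(\varepsilon))z\ge-b$.

A resource constraint is vacuous once the corresponding coordinate of $z$ is at least $J\overline v$. We may thus truncate $z$ and $\hat z$ at that level, after which they differ by $O(\varepsilon)$. Use (13) again. For large $C_0$ the added constraints are again inactive, and (ii) follows.

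Part (i) follows from the derivation of (13) with $\hat v=v$, $\bar y=(1,\dots,1)$ and $\varepsilon=|z-z'|$. □

**Proof of Lemma 1.** We follow the policy on $\mathcal G$ with the inventory test switched off, and show that the test would never have applied. For phase $0$ this is clear, as $n_0\le\sqrt T$. We have $z_1=O(n_0/T)$, so Lemma 4(i) gives $\delta_1\le CT^{-1/2}\le\alpha^2\varepsilon_1$.

We proceed by induction. Suppose that the claims hold for all phases before $k$, and that $\delta_k\le\alpha^2\varepsilon_k$. Then $|z_k^-|\le\alpha^{-2}$, so $z_k\ge-b/4$.

▷ *Estimation.* In phase $0$ the mass of each cell is estimated with error $O(\alpha^{-4})$. By the Lipschitz property, $|\tilde v_j-v_j|\le C\alpha^{-2}$ everywhere.

The function that equals $v$ on $S(y^{k-1})$ and $\tilde v$ elsewhere is a candidate in Step 2, with objective value $O(\zeta_{k-1})$. Hence, for a constant $C_1$ and all $j$ and $s$,
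$$|\hat Q_j(s)-Q_j(s)|\le C_1\zeta_{k-1}+C_1\alpha^{-2}(s-y_j^{k-1})^+ .$$
Put $R:=\delta_k+\delta_{k-1}+u_{k-1}$ and $\varepsilon:=2C_1(\zeta_{k-1}+\alpha^{-2}R)$. Then $\varepsilon\le C\varepsilon_k$ and $\max\{y_j^*,y_j(z_k)\}\le y_j^{k-1}+R$. For large $\alpha$ we have $C_0C_1\alpha^{-2}\le\frac12$, so Lemma 4(ii) applies with $z=z_k$.

This shows that Step 3 is well defined, and proves (b) and $|\hat y^k-y(z_k)|\le C\varepsilon_k$. Rounding adds at most $J\alpha\varepsilon_k$, so
$$u_k\le C\alpha\varepsilon_k\le\alpha^2\varepsilon_k .\tag{14}$$

▷ *Inventory.* Let $s:=b+z_k-Aq(z_k)\ge0$ be the slack in (2). We have $s-z_k\ge A(q^*-q(z_k))$, and every coordinate of $z_k$ is at least $-\delta_k$. So, for each resource $i$,
$$|s_i-z_{k,i}|\le s_i+C\delta_k,\qquad|z_{k,i}|\le s_i+C\delta_k .\tag{15}$$
By (10),
$$\vartheta_k:=\kappa e_k/n_k=1+O(\alpha^{-2})\tag{16}$$
and
$$Z_{k+1}-Z_k=be_k-AN^k=e_k(s-z_k)+O\big(n_k(\zeta_k+u_k)\big).$$
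The consumption in phase $k$ is $n_kb-(Z_{k+1}-Z_k)\le n_k(b+O(\alpha^{-2}))\le r_kb/2$. The inventory at the start of the phase is $r_k(b+z_k/\kappa)\ge3r_kb/4$. At least $r_kb/4\ge n_0b$ remains, so the inventory test does not apply.

▷ *Drift of the target.* Using $r_k=r_{k+1}+n_k$, we rewrite the last display as
$$z_{k+1}=z_k+\frac{n_k}{r_{k+1}}\Big(s+(\vartheta_k-1)(s-z_k)+O(\zeta_k+u_k)\Big).$$
By (15) and (16), $s+(\vartheta_k-1)(s-z_k)=s'+O(\alpha^{-2}\delta_k)$ for some $s'$ with $0\le s'\le2s$.

Adding a positive multiple of $s'$ to $z_k$ relaxes only inactive constraints. It therefore leaves $y(z_k)$ unchanged, and it does not increase $|z_k^-|$. The remaining terms are $O(\alpha^{-2})$, so $z_{k+1}\ge-b$. Lemma 4(i) gives
$$\delta_{k+1}\le\delta_k+C\,\frac{n_k}{r_k}\,(\zeta_k+u_k+\alpha^{-2}\delta_k).$$
Summing these inequalities proves (c) for $k+1$. By (7), (9) and (14), it follows that $\delta_{k+1}\le C\alpha\varepsilon_{k+1}\le\alpha^2\varepsilon_{k+1}$ whenever $k+1<K$. This completes the induction. □

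**Proof of Lemma 2.** Let $E_k$ and $\bar D^k\in\mathbb R^J$ count the no-purchases and the proposals per line in the last $r_k$ periods. With $Z_0:=0$, define
$$\Pi_k:=\{X:\ AX\le Z_k+bE_k,\ 0\le X\le\bar D^k\}.$$
This polytope is nonempty, because it contains the policy's own sales in those periods. Moreover $\Psi(D(\sigma))=\max_{X\in\Pi_0}\gamma\cdot X$.

Let $K'\le K$ be the first index with $r_{K'}<\alpha^2n_0$. We construct points $X_k\in\Pi_k$ for $k\le K'$, and write $\chi_k:=|X_k/E_k-q^*|$.

▷ *Start.* On $\mathcal G$ we have $\bar D^0/E_0=d+O(\sqrt{(\log T)/T})$. By Lemma 3 there is a maximizer $X_0$ of $\gamma\cdot X$ over $\Pi_0$ with $\chi_0\le C\sqrt{(\log T)/T}$. By the same lemma there is an $X_1\in\Pi_1$ with $|X_1-X_0|\le Cn_0$. Then $\chi_1\le C\sqrt{(\log T)/T}$ as well.

▷ *A hindsight solution close to the plan.* Let $1\le k<K'$. The final idle stretch has length less than $4n_0\le4\alpha^{-2}r_k$. So (16), applied to phase $k$ and all later phases, gives $\kappa E_k/r_k=1+O(\alpha^{-2})$. In particular $E_k\ge3e_k$, and $Z_k/E_k=(1+O(\alpha^{-2}))z_k$. By (15),
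$$b+Z_k/E_k=Aq(z_k)+s''+O(\alpha^{-2}\delta_k)\qquad\text{for some }s''\text{ with }0\le s''\le2s .$$

Put $\gamma^k:=\gamma(y(z_k))$. The resource multipliers of (2) vanish wherever $s$ is positive. Hence $q(z_k)$ maximizes $\gamma^k\cdot x$ subject to $Ax\le Aq(z_k)+s''$ and $0\le x\le d$. Also $\bar D^k/E_k=d+O(\zeta_k)$. By Lemma 3 there is a maximizer $x^k$ of $\gamma^k\cdot x$ over $\Pi_k/E_k$ with
$$|x^k-q(z_k)|\le C(\zeta_k+\alpha^{-2}\delta_k)\le C\varepsilon_k .\tag{17}$$

▷ *The effect of rounding.* We claim that
$$N^k\le2e_kx^k,\qquad D^k-N^k\le2e_k\big(\bar D^k/E_k-x^k\big).\tag{18}$$
Fix $j$ and put $\mu:=Q_j(\hat y_j^k)$. By (17) and Lemma 1(a), $x_j^k=\mu+O(\varepsilon_k)$.

If $y_j^k=0$, then $N_j^k=0$ and the first inequality holds. Otherwise $\mu\ge\underline v\alpha\varepsilon_k$. In that case we also have $Q_j(y_j^k)\le\frac32\mu$, because either $y_j^k=\hat y_j^k$ or $\mu\ge d_j-\overline v\alpha^{-3}$. By (10),
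$$2x_j^k-N_j^k/e_k\ge\mu/2-C\varepsilon_k\ge0$$
for large $\alpha$.

The second inequality is symmetric. If $y_j^k=1$, then $D_j^k=N_j^k$ almost surely. Otherwise, repeat the argument with $d_j-\mu$ in place of $\mu$ and $d_j-Q_j(y_j^k)$ in place of $Q_j(y_j^k)$.

▷ *Update.* Define
$$X_{k+1}:=\Big(1-\frac{2e_k}{E_k}\Big)X_k+2e_kx^k-N^k .$$
The point $X_{k+1}+N^k$ is a convex combination of $X_k$ and $E_kx^k$, both of which lie in $\Pi_k$. Thus
$$AX_{k+1}\le Z_k+bE_k-AN^k=Z_{k+1}+bE_{k+1}.$$
By (18) we also have $0\le X_{k+1}\le\bar D^k-D^k=\bar D^{k+1}$. So $X_{k+1}\in\Pi_{k+1}$.

Since $x^k$ is optimal for $\gamma^k$, and $|\gamma-\gamma^k|\le C\delta_k$,
$$\gamma\cdot(X_k-N^k-X_{k+1})=2e_k\,\gamma\cdot\Big(\frac{X_k}{E_k}-x^k\Big)\le2e_k(\gamma-\gamma^k)\cdot\Big(\frac{X_k}{E_k}-x^k\Big)\le Cn_k\delta_k(\chi_k+\delta_k+\zeta_k).\tag{19}$$
Furthermore,
$$X_{k+1}-E_{k+1}q^*=\Big(1-\frac{2e_k}{E_k}\Big)(X_k-E_kq^*)+2e_k(x^k-q^*)-(N^k-e_kq^*).$$
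Dividing by $E_{k+1}=E_k-e_k$ gives
$$\chi_{k+1}\le\chi_k+C\,\frac{n_k}{r_k}\,(\delta_k+u_k+\zeta_k).$$
By (8), it follows that
$$\sum_{1\le k<K'}n_k\chi_k^2\le C\big(\log T+\|\delta\|^2+\|u\|^2+\|\zeta\|^2\big).\tag{20}$$

▷ *Summation.* We have $\Gamma=\gamma\cdot(X_0-N)$. The vectors $X_0-X_1$, $N^0$ and $X_{K'}$, and the sales in the last $r_{K'}$ periods, all have norm $O(\alpha^2n_0)$. Therefore
$$\Gamma\le C\alpha^2n_0+\sum_{1\le k<K'}\gamma\cdot(X_k-N^k-X_{k+1}).$$
The lemma follows from (19), (20) and the Cauchy–Schwarz inequality. □

### A.3. Proof of the result in Section 4.4

**Proof of Theorem 3.** Put $\theta:=T^{-1/4}$. In this proof the constants $c$ and $C$ are absolute. We use a large constant $M$, chosen at the end, and take $T$ large in terms of $M$. The fluid constraint is
$$(\tfrac12+\theta)q_1+\theta q_2\le\tfrac12-\theta .\tag{21}$$

▷ *Step 1: two instances.* Let $v_2\equiv1$ and $v_1\equiv s$, with $s$ close to $1$. Without (21), the optimal revenue $\varrho_0(s)$ solves
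$$\varrho=s(\tfrac78-\varrho)+\tfrac12(1-\varrho)^2,$$
and it is attained at $q=(s,1-\varrho_0(s))$. The function $\varrho_0$ is smooth and $\varrho_0(1)=\frac12$. Let $s_0=1+O(\theta)$ be the value at which this $q$ satisfies (21) with equality. The instances $+$ and $-$ have $s_\pm:=s_0\pm M\theta^2$.

Let $\varrho_\pm$ be their fluid revenues, and let $\lambda_\pm$ be the multipliers of (21) in (2) at $z=0$. The optimal assortment contains the products of line 2 whose revenue exceeds $\tau_\pm:=\varrho_\pm+\lambda_\pm\theta$.

In instance $-$, the unconstrained solution satisfies (21) with slack at least $cM\theta^2$. So $\lambda_-=0$ and $\varrho_-=\varrho_0(s_-)$.

In instance $+$ we have $\varrho_0(s_0)\le\varrho_+\le\varrho_0(s_+)$. Line 2 alone earns less than $\frac13$, so $q_1^*>0$, which implies $\lambda_+\le2$. Hence $q_2^*=1-\varrho_0(s_0)+O(\theta)$, and (21) gives $q_1^*\le s_0+C\theta^2<s_+$ for large $M$. The threshold of line 1 is therefore interior, and
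$$\lambda_+(\tfrac12+\theta)=w_1(1-y_1^*)-\varrho_+\ge\tfrac15 .$$
It follows that (21) is binding, that $s_+-q_1^*\in[M\theta^2/2,\ 2M\theta^2]$, and that $\tau_+-\tau_-\ge\theta/4$.

▷ *Step 2: a loss identity.* In either instance, put
$$g(j,x):=w_j(x)-\varrho-\lambda(a_j-b),\qquad g(\emptyset):=-\varrho+\lambda b .$$
Up to a null set, $S^*$ consists of the products with $g\ge0$. Complementary slackness gives $g(\emptyset)+\int_{S^*}gv=0$. Thus $\mathbb E\,g(X^S)=-\ell(S)$, where
$$\ell(S):=\frac1{1+v(S)}\int_{S\triangle S^*}|g|\,v .$$
Let $Z(t)$ be $bt$ minus the consumption in the first $t$ periods. Summing $g$ over all choices gives
$$T\varrho-\mathrm{Rev}_\pi=\lambda\,\mathbb EZ(T)+\mathbb E\sum_{t=1}^T\ell(S_t).\tag{22}$$
This holds whether or not $\pi$ respects the inventory. If it does, then $Z(T)\ge0$.

▷ *Step 3: the uninformed seller.* A product $(2,x)$ with $\tau_-<x<\tau_+$ belongs to exactly one of the two optimal assortments. So every $S$ satisfies
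$$\ell_+(S)+\ell_-(S)\ge c\int_{\tau_-}^{\tau_+}\min\{x-\tau_-,\ \tau_+-x\}\,dx\ge c\theta^2 .$$
The likelihood ratio of one choice under the two instances is $1+O(M\theta^2)$. Each period thus adds at most $CM^2/T$ to the Kullback–Leibler divergence. By Pinsker's inequality, the laws of the first $cT/M^2$ periods are within total variation distance $\frac12$. By (22), every policy that respects the inventory satisfies, in at least one of the two instances,
$$T\varrho-\mathrm{Rev}_\pi\ge c\sqrt T/M^2 .\tag{23}$$

▷ *Step 4: the informed seller.* Take a rule that ignores the inventory, and stop it when less than one unit is left. Every sale uses at least half a unit, so stopping forgoes at most $2(Z(T)^-+1)$ in revenue.

In instance $-$, always offer $S^*$. Then $Z$ has drift at least $cM/\sqrt T$ per period. Hoeffding's inequality gives $\mathbb EZ(T)^-\le C\sqrt Te^{-cM^2}$, and the right-hand side of (22) is zero.

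In instance $+$, let $n:=\lceil T^{3/4}\rceil$, and offer line 2 as in $S^*$ throughout. In the first $T-n$ periods, offer all of line 1. The sum of $\ell$ over these periods is $O(M^2)$, and the drift of $Z$ lies in $[-CM/\sqrt T,\,-cM/\sqrt T]$. So $Y:=Z(T-n)$ satisfies
$$\mathbb EY^+\le C\sqrt Te^{-cM^2},\qquad\mathbb EY^2\le CM^2T .$$

In the last $n$ periods, offer the top part of line 1 with mass $q_1\le q_1^*$, chosen so that the drift
$$\frac{(\frac12+\theta)(q_1^*-q_1)}{1+q_1+q_2^*}$$
equals $\min\{Y^-/n,\frac14\}$. This is possible because the drift at $q_1=0$ is $\frac13+o(1)$. The sum of $\ell$ over these periods is at most $CY^2/n$, and
$$\mathbb E|Z(T)|\le\mathbb EY^++\mathbb EY^2/n+C\sqrt n .$$

By (22), both instances therefore satisfy
$$T\varrho-\mathrm{OPT}\le C\sqrt Te^{-cM^2}+o(\sqrt T).$$
Choose $M$ so large that the first term is at most half the right-hand side of (23). Subtracting the last display from (23) proves the theorem. □
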